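# A DICHOTOMY FOR MATCHING WITH SUBSTITUTES, WITH AN APPLICATION TO AGGREGATED DEFERRED ACCEPTANCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We classify two-sided markets with divisible contracts in which both sides have strong substitutes preferences, given by oracles. A contract has a size $\kappa$ and a piecewise linear utility frontier, whose slopes give the rates $\theta$ at which utility can be transferred. Fix a finite menu of such contract forms, with rational data. If $\kappa^{1/p}\theta^{1-1/p}$ is constant over the menu for some $p\in[1,\infty]$, then logit markets have at most one equilibrium, and recent fixed point algorithms yield an approximate equilibrium in time polynomial in the number of contracts and the number of digits. For every other menu, uniqueness fails for some logit market, and finding an approximate equilibrium under strong substitutes is polynomially equivalent to finding a Tarski fixed point on a grid. We prove the same equivalence for the generalized equilibrium matchings of Galichon, Hsieh and Sylvestre. By known bounds for the Tarski problem, these can be approximated in quasi-polynomial time, but no deterministic algorithm approximates them with polynomially many queries.

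**Keywords**: two-sided matching, substitutes, imperfectly transferable utility, deferred acceptance, Tarski fixed points.

**JEL Classification**: C62, C63, C78

## 1. Introduction

In a matching market with finitely many indivisible contracts, substitutability has two well-known consequences.

First, the stable outcomes correspond to the fixed points of an isotone map, so that they exist by Tarski's theorem; see Adachi (2000), Fleiner (2003) and Hatfield and Milgrom (2005).

Second, one of them is easy to find, because the deferred acceptance algorithm of Gale and Shapley (1962) discards a contract in every round but the last.

Galichon, Hsieh, and Sylvestre (2023), hereafter GHS, carry the monotonicity over to divisible contracts. They describe the two sides by convex submodular welfare functions $G$ and $H$, and seek masses $\mu$ and utilities $U,V$ with

$$\mu\in\partial G(U)\cap\partial H(V),\qquad \max(U-\alpha,V-\gamma)=0. \tag{1.1}$$

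Their aggregated deferred acceptance algorithm solves (1.1) in the limit, and they leave its speed open. Counting rejections now bounds the number of rounds only by the total mass divided by the tolerance, which is exponential in the number of digits.

There is reason to hope for a polynomial method. Both demands are gradients of convex functions, which is much more structure than monotonicity. With transferable utility, this structure turns the equilibrium problem into a convex program.

We show that it gives no such help in (1.1). The search for a fixed point of an *arbitrary* isotone map on a grid reduces to the approximate solution of (1.1). This is a converse to the fixed point approach to matching. Together with recent results on the Tarski problem, it shows that the complexity of (1.1) is quasi-polynomial and not polynomial.

Our main result locates the source of the difficulty. We assume that each side has strong substitutes preferences in its own units, as in additive random utility models. We then let contracts differ in two ways: in the number $\kappa$ of units of one side that are matched with a unit of the other, and in the rate $\theta$ at which utility passes between them. For any finite menu of contract forms, exactly one of two things happens.

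Either $\kappa^{1/p}\theta^{1-1/p}$ is constant over the menu for some $p\in[1,\infty]$. Then tâtonnement is nonexpansive in $\ell_p$, and the problem is polynomial. One-to-one matching is the case $p=1$, and transferable utility is the case $p=2$.

Or the contracts can be chained into a device that amplifies both quantities and utilities. Then markets can encode every isotone map, and even logit markets can have several equilibria.

The new results are this classification and the reductions behind it. The algorithms for nonexpansive maps and the bounds for the Tarski problem are due to others, and are stated in section 2.3. The proofs are in the appendices.

**Notations.** The unit vectors are $e_i$, and $\mathbf 1$ is their sum. Products, quotients, floors and ceilings of vectors are taken coordinatewise, and a vector multiplying a matrix stands for a diagonal matrix. The Legendre transform of $G$ is $G^*$. A *Z-matrix* has nonpositive off-diagonal entries. We call it *dominant* if its row sums and column sums are nonnegative.

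The *Lovász extension* of a scalar or vector function $f$ on $\mathbb Z^n$ is

$$\hat f(x)=\int_0^1 f(\lfloor x+\omega\mathbf 1\rfloor)\,d\omega .$$

It is continuous, and affine on each simplex with integer vertices $X,\ X+e_{i_1},\ X+e_{i_1}+e_{i_2},\dots,\ X+\mathbf 1$. One value of $\hat f$ therefore requires $n+1$ values of $f$. On such a simplex, the $i$-th partial derivative is $f(X'+e_i)-f(X')$ for some vertex $X'$, and the partial derivatives sum to $f(X+\mathbf 1)-f(X)$.

## 2. A dichotomy for contract forms

### 2.1. Markets and equilibria

**Definition 1.** Following GHS, a *welfare function* is a convex $G:\mathbb R^n\to\mathbb R$ such that $\operatorname{dom}G^*$ is compact and has $0$ as its least element. Its *magnitude* is at most $M$ if $\operatorname{dom}G^*\subseteq[0,M]^n$ and $|G(0)|,|G^*(0)|\le M$. It has *strong substitutes* if $(U,s)\mapsto G(U-s\mathbf 1)$ is submodular on $\mathbb R^{n+1}$.

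The set $\partial G(U)$ is the demand for contracts at utilities $U$. The strong substitutes property is the $L^\natural$-convexity of Murota (2003). It adds the law of aggregate demand to submodularity, and for smooth $G$ it says that the Hessian is dominant. An example is the *logit* welfare function

$$G(U)=\sum_S m_S\log\Big(1+\sum_{i\in S}\exp(U_i+\alpha_i)\Big).$$

Here the sets $S$ partition the contracts, and each is the choice set of a type of agent with mass $m_S>0$.

**Definition 2.** A *contract form* consists of a rational *size* $\kappa>0$ and a *frontier* $\{(u(z),v(z)):z\in\mathbb R\}$, where:

(i) $u$ and $v$ are continuous and piecewise affine, with finitely many pieces and rational coefficients;

(ii) $u$ is nondecreasing, $v$ is nonincreasing, and $u-v$ is strictly increasing;

(iii) $u(-\infty)=v(+\infty)=-\infty$.

The *rate* of a piece of the frontier is $\theta=|v'|/u'\in[0,\infty]$. A *menu* is a finite nonempty set of forms.

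A contract matches one unit of the first side with $\kappa$ units of the second, and the frontier lists the efficient pairs of utilities per unit. Non-transferable utility (NTU) is the frontier $\max(U,V)=0$, with rates $0$ and $\infty$. Transferable utility is the line $U+\kappa V=0$. Taxes and bounds on wages give other frontiers. Intercepts such as $\alpha$ and $\gamma$ in (1.1) are absorbed by translating $G$ and $H$. By (iii), the first piece of every frontier has $\theta<\infty$ and the last has $\theta>0$.

**Definition 3.** A *market* on a menu $\mathcal T$ consists of $n$ contracts, each with a form in $\mathcal T$, and two welfare functions $G$ and $H$. An *equilibrium* is a triple $(\mu,U,V)$ such that:

(i) each $(U_i,V_i)$ is on the frontier of contract $i$;

(ii) $\mu\in\partial G(U)$ and $\kappa\mu\in\partial H(V)$, where $\kappa$ is the vector of sizes.

In an *$\epsilon$-equilibrium*, (ii) is weakened: $(U,\mu)$ and $(V,\kappa\mu)$ need only be within $\epsilon$ of the graphs of $\partial G$ and $\partial H$, in the sup norm.

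### 2.2. Passive menus

An informal computation suggests which menus are well behaved. Suppose that $G$ and $H$ are smooth, with dominant Hessians $J$ and $J'$, and that the frontiers are lines $V_i=-\theta_iU_i$. The excess demand $\nabla G(U)-\kappa^{-1}\nabla H(-\theta U)$ has Jacobian $J+\kappa^{-1}J'\theta$.

Let $\varphi(s)=|s|^{p-1}\operatorname{sign}s$. Dominance gives $\sum_i\varphi(x_i)(Jx)_i\ge0$ for every $x$. The second side contributes

$$\sum_i\varphi(x_i)\kappa_i^{-1}(J'\theta x)_i=\sum_i\frac{\varphi(\theta_ix_i)\,(J'\theta x)_i}{\kappa_i\theta_i^{p-1}},$$

which is also nonnegative when the denominators are all equal. In that case tâtonnement does not increase $\ell_p$ distances.

**Definition 4.** A menu is *passive*, with exponent $p\in[1,\infty]$, if $\kappa^{1/p}\theta^{1-1/p}$ takes the same value on all pieces of all its forms. For $p=1$ this means that all sizes are equal, with no condition on the frontiers.

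If $p>1$, the rate is constant along each frontier, so each frontier is a line with $0<\theta<\infty$. We always parametrize a line by $u(z)=z$.

### 2.3. The classification

The problem MATCH$(\mathcal T)$ is the following. We are given an integer $B$ and a market on $\mathcal T$ whose welfare functions have strong substitutes and magnitude at most $2^B$. An oracle returns their values at rational points, to any requested precision. We must find a $2^{-B}$-equilibrium. The menu is fixed, and *polynomial* means polynomial in $n$ and $B$.

The problem TARSKI is to find a fixed point of an isotone map $\Phi$ from $\{0,\dots,N\}^d$ to itself, given by an oracle. Here polynomial means polynomial in $d$ and $\log N$.

Two problems are *polynomially equivalent* if each can be solved in polynomial time with calls to the other, the oracles of the called instances being simulated in polynomial time. We use three recent results.

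**(F1)** For each fixed $p\in[1,\infty]$, there is a deterministic algorithm which, given an oracle for an $\ell_p$-nonexpansive map $T$ from $[0,1]^n$ to itself, finds $z$ with $\|T(z)-z\|_\infty\le\epsilon$ in time polynomial in $n$ and $\log(1/\epsilon)$. For $p<\infty$ see Fan and Kim (2026), and for $p=1$ also Chen and Daskalakis (2026). For $p=\infty$, apply to $(1-\epsilon/2)T$ the algorithm for contractions due to OpenAI, presented in Fearnley (2026, theorem 4.1).

**(F2)** There is $c>0$ such that, for each fixed $d$, a deterministic algorithm for TARSKI needs $\Omega((\log N)^{c\log d})$ queries (Chen, Gao, Li, Rubinstein, and Yannakakis 2026).

**(F3)** TARSKI can be solved in time $(\log N)^{O(\log^2d)}$ (*Tarski Fixed Points in Quasipolynomial Time*, 2026).

**Theorem 1.** *For any menu $\mathcal T$, the following assertions are equivalent:*

(1) *$\mathcal T$ is passive;*

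(2) *every market on $\mathcal T$ with logit welfare functions has at most one equilibrium;*

(3) *MATCH$(\mathcal T)$ can be solved in deterministic polynomial time.*

*When they fail, MATCH$(\mathcal T)$ is polynomially equivalent to TARSKI.*

The equivalence of (1) and (2), and the last sentence, use none of (F1)–(F3).

**Example 1** (Pooled rides). Let the first side be drivers and the second side passengers, with arbitrary strong substitutes preferences. A solo ride has size $1$ and a pooled ride has size $2$.

With flexible untaxed fares, the menu is passive with $p=2$. Now tax pooled fares at a rational rate $\tau<1$, so that the two forms have $(\kappa,\theta)=(1,1)$ and $(2,1/(2-2\tau))$. The menu is passive exactly when $\tau\le1/2$, with

$$p=1+1/\log_2(2-2\tau).$$

So the problem is polynomial up to a tax of one half, and equivalent to TARSKI above it. If untaxed pooled rides remain on the menu as well, every $\tau\neq0$ gives the hard case.

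With NTU frontiers, either kind of ride alone is passive, but the two together are not.

## 3. An application to NTU matching

### 3.1. Generalized equilibrium matchings

We return to (1.1). All sizes are now $1$, all frontiers are NTU, and the welfare functions are only assumed to be submodular. Oracles are as before, and the magnitudes of $G(\alpha+\cdot)$ and $H(\gamma+\cdot)$ are at most $2^B$.

**Theorem 2.** *Finding a $2^{-B}$-equilibrium of (1.1), for submodular welfare functions on $n$ contracts, is polynomially equivalent to TARSKI. Moreover:*

(1) *it can be done in time $B^{O(\log^2 n)}$, for $n,B\ge2$;*

(2) *for each fixed even $n$, a deterministic algorithm needs $\Omega(B^{\,c\log(n/2)-1})$ queries, with $c$ as in (F2).*

For comparison, the masses rejected along the algorithm of GHS sum to at most $n2^B$. This guarantees its stopping test, with tolerance $2^{-B}$, only after $O(n4^B)$ rounds.

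**Remark 3.1.** The lower bound is not an artifact of the value oracle. The hard welfare functions are polyhedral, with coefficients of polynomial length, and the proof simulates their values and subgradients exactly. The proposal and disposal phases of GHS, and their multipliers, are then given by linear programs. These can be solved with polynomially many such queries (Grötschel, Lovász, and Schrijver 1988, theorem 6.4.9). Hence no deterministic variant of deferred acceptance always reaches a $2^{-B}$-equilibrium in polynomially many phases, however it updates the available masses.

### 3.2. Other frontiers

On the full class of submodular welfare functions, the only tractable case is transferable utility, up to the choice of a unit of utility for each side.

**Theorem 3.** *Fix a menu whose sizes all equal $1$, and allow arbitrary submodular welfare functions in MATCH. If the frontiers are parallel lines, the problem is polynomial. Otherwise it is polynomially equivalent to TARSKI.*

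In particular, a proportional tax on some contracts and not on others makes the problem superpolynomial, however small the fixed tax rate is.

### 3.3. Links with the literature

The closest precedent is Etessami, Papadimitriou, Rubinstein, and Yannakakis (2020), who prove that finding an equilibrium of a supermodular game is equivalent to TARSKI. We borrow their halving argument, which passes from fixed points of an interpolated map to fixed points on the grid. The additional difficulty in a market is that the isotone map must be produced by symmetric, convex and substitutable demands, through prescribed contracts. Hiding an arbitrary map under a large convex term is an idea found in Boldrin and Montrucchio (1986).

Stable matchings with continuous quantities and general choice functions were introduced by Alkan and Gale (2003). Polynomial algorithms are known for ranked lists (Baïou and Balinski 2002), even with sizes (Dean and Swar 2009), for ordered polymatroids (Iwata and Yokoi 2020), and for integer choice functions under a gapless condition (Karzanov 2025). With transfers, see Paes Leme and Wong (2015) and Balkanski, En, and Faenza (2024). Theorems 1 to 3 show how far such results can extend. We know of no earlier superpolynomial lower bound for finding an equilibrium of a two-sided market with concave substitutable preferences.

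Our description of frontiers follows Galichon, Kominers, and Weber (2019). Uniqueness for $p=1$ is essentially due to them and to Berry, Gandhi, and Haile (2013), and tractability in that case is a fairly direct use of (F1). The case $p=2$ is convex programming. The principle that a dominant operator generates a contraction in every $\ell_p$ is classical; see Bénilan and Crandall (1991).

One agent in our hard markets has strong substitutes preferences that need not come from random utility. We do not determine the complexity of non-passive menus when all agents have random utility.

## Appendix A. Amplifiers and uniqueness

A *chain* is a sequence of pieces of frontiers, numbered $1,\dots,\ell$ with $\ell$ even, such that $\theta_l>0$ for odd $l$ and $\theta_l<\infty$ for even $l$. Repetitions are allowed. Put $c_1=1$ and

$$\sigma_l=1/\theta_l,\quad c_{l+1}=c_l\kappa_l/\kappa_{l+1}\quad(l\text{ odd}),\qquad\quad \sigma_l=\theta_l,\quad c_{l+1}=c_l\quad(l\text{ even}).$$

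Let $K=c_\ell$ and $\sigma=\prod_l\sigma_l$. Both numbers are multiplicative under concatenation of chains. The chain is an *amplifier* if $K>1>\sigma$.

**Lemma 1.** *A menu that is not passive has an amplifier.*

*Proof.* Two sizes differ. The last piece of the larger form, followed by the first piece of the smaller one, is a chain with $K>1$.

Suppose some piece has rate $0$ or $\infty$. Together with an end piece of the same form, it makes a chain with $K=1$ and $\sigma=0$. Concatenating the two chains gives an amplifier.

Otherwise the vectors $(\log K,-\log\sigma)$ of all chains form the subgroup of $\mathbb R^2$ generated by the differences of the points $(\log\kappa,\log\theta)$. If this group spans the plane, it contains a lattice of full rank, so it meets the open positive quadrant. It also meets that quadrant if it spans a line passing through it. In the remaining case it is orthogonal to a nonzero nonnegative vector. Normalizing that vector to $(1/p,1-1/p)$ shows that the menu is passive. □

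Fix a rational *base point* in the relative interior of each piece of the menu. When a contract is attached to the $l$-th piece of a chain, it has the form to which that piece belongs, and we measure $(U_l,V_l)$ from the base point. We also write

$$(y_l,w_l)=(U_l,-V_l)\quad(l\text{ odd}),\qquad (y_l,w_l)=(-V_l,U_l)\quad(l\text{ even}).$$

Both coordinates are nondecreasing along the frontier. For some rational $\rho\in(0,1/2]$, depending only on the pieces and base points, the frontier contains the segment $y_l=\sigma_lw_l$, $|w_l|\le2\rho$. Comparing with the points of this segment shows that, on the whole frontier and for $0\le\omega\le\rho$,

$$w_l\ge-\omega\ \Rightarrow\ y_l\ge-\sigma_l\omega,\qquad\quad w_l\le\omega\ \Rightarrow\ y_l\le\sigma_l\omega. \tag{A.1}$$

**Proposition 1.** *If a menu has an amplifier, some logit market on it has two equilibria.*

*Proof.* Attach one contract to each piece of the amplifier, and read indices modulo $\ell$. Type $l$ chooses between contracts $l$ and $l+1$. It is on the first side if $l$ is even, and on the second if $l$ is odd. We first construct two outcomes, and then fit the parameters.

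Since $\sigma<1$, there are $\sigma_l'>\sigma_l$ with product $1$. Hence there are numbers $\pi_l>0$, as small as we like, with $\pi_{l-1}>\sigma_l\pi_l$ for all $l$. Put $h_l=(\pi_{l-1}-\sigma_l\pi_l)/(1+\sigma_l)>0$.

The first outcome has utilities at the base points and masses $\mu_l$. The second has

$$w_l=\pi_l+h_l,\qquad y_l=\pi_{l-1}-h_l=\sigma_lw_l,\qquad \mu_l'=\mu_l\exp((-1)^lh_l).$$

For small $\pi$ it lies on the frontiers. Choose $\mu_l>0$ so that $|\mu_l'-\mu_l|=c_lK^{-l/\ell}$ for $l=1,\dots,\ell$.

Let $k$ be a type of the first side. Both of its contracts satisfy $\log(\mu_l'/\mu_l)=U_l-\pi_k$, where $U_l$ is the utility in the second outcome. Since $K>1$, the rise on contract $k$ exceeds the fall on contract $k+1$, including when $k=\ell$. So the matched mass of the type rises. We can therefore choose an unmatched mass $a_k>0$ such that replacing it by $a_k\exp(-\pi_k)$ keeps the total mass constant. Take this total as the mass of the type, and set $\alpha_l=\log(\mu_l/a_k)$. Its logit demand is then $\mu$ in the first outcome and $\mu'$ in the second.

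For a type $k$ of the second side, both contracts satisfy $\log(\mu_l'/\mu_l)=V_l+\pi_k$. Its matched mass $\kappa_k\mu_k+\kappa_{k+1}\mu_{k+1}$ falls, because $\kappa_kc_k=\kappa_{k+1}c_{k+1}$ and $K>1$. The same argument applies, with the unmatched mass multiplied by $\exp(\pi_k)$. Both outcomes are thus equilibria. □

We turn to passive menus. Given $z,z'\in\mathbb R^n$, let $\Delta$ and $\Delta'$ be the diagonal matrices of difference quotients of the functions $u_i$ and $-v_i$, with right derivatives where $z_i=z_i'$. They are nonnegative, and $\Delta+\Delta'$ has a positive diagonal. For Z-matrices $J,J'$ and $\eta>0$, put

$$P=I-2\eta J\Delta,\qquad P'=I-2\eta\kappa^{-1}J'\Delta'. \tag{A.2}$$

These matrices are nonnegative when $\eta$ is small.

**Lemma 2.** *Let the menu be passive with exponent $p$. Let $J,J'$ be dominant and $P,P'\ge0$. Then $\frac12(P+P')$ has $\ell_p$ operator norm at most $1$. The norm is less than $1$ if the row and column sums of $J$ and $J'$ are positive.*

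*Proof.* If $p=1$, all sizes are equal to some $\kappa$. The $i$-th column of $\frac12(P+P')$ sums to

$$1-\eta\Delta_{ii}(\mathbf 1^\top J)_i-\eta\kappa^{-1}\Delta'_{ii}(\mathbf 1^\top J')_i,$$

which gives both claims.

If $p>1$, then $\Delta=I$ and $\Delta'=\theta$. Suppose first that $p<\infty$. If a matrix $Q\ge0$ and a vector $m>0$ satisfy $Q\mathbf 1\le\mathbf 1$ and $m^\top Q\le m^\top$, Jensen's inequality gives

$$\sum_im_i|(Q\xi)_i|^p\le\sum_{i,j}m_iQ_{ij}|\xi_j|^p\le\sum_jm_j|\xi_j|^p. \tag{A.3}$$

With $m=\mathbf 1$ this shows $\|P\|_p\le1$. In the strict case it applies to a multiple $tP$ with $t>1$, so $\|P\|_p<1$.

Next, write $P'=\theta^{-1}Q\theta$, where $Q=I-2\eta(\theta/\kappa)J'$. Then (A.3) holds with $m=\kappa/\theta$. Take $\xi=\theta x$. Since $m_i\theta_i^p=\kappa_i\theta_i^{p-1}$ is constant, we obtain $\|P'x\|_p\le\|x\|_p$.

If $p=\infty$, all rates are equal, so $P'=Q$. Both claims then follow from the row sums. □

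**Corollary 1.** *On a passive menu, a market has at most one equilibrium if $G$ and $H$ are $C^2$ and their Hessians are Z-matrices with positive row sums. This includes logit markets.*

*Proof.* Let two equilibria have frontier parameters $z$ and $z'$. Let $J$ and $J'$ be the averages of the Hessians along the segments joining their utilities. Then $(J\Delta+\kappa^{-1}J'\Delta')(z-z')=0$, so $\frac12(P+P')$ fixes $z-z'$. By lemma 2, $z=z'$.

For a logit function, the $i$-th row sum of the Hessian is the demand for $i$ times the unmatched share of its type, which is positive. □

## Appendix B. From markets to fixed points

We first replace a set-valued demand, known only approximately, by a map that can be evaluated exactly. We use the fact that minimizing a submodular function over some of its variables, on a sublattice, preserves submodularity (Topkis 1998, theorem 2.7.6).

**Lemma 3.** *Let $G$ be a submodular welfare function of magnitude at most $M$. Let $M,R\ge1$ and $\zeta\in(0,1)$ be rational, and put $\lambda=\zeta/M$. There is a map $D:\mathbb R^n\to\mathbb R^n$, exactly computable at rational points in polynomial time, with the following properties.*

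(a) *If $\|U\|_\infty\le R$, then $(U,D(U))$ is within $\zeta$ of the graph of $\partial G$, and $D_i(U)\ge-\zeta$ for all $i$. If also $U_i\le-2M/\zeta$, then $D_i(U)\le2\zeta$.*

(b) *For all $U,U'$ we have $D(U)-D(U')=J(U-U')$ for some Z-matrix $J$ with diagonal entries at most $2/\lambda$. If $G$ has strong substitutes, $J$ can be taken dominant.*

*Proof.* Consider the Moreau envelope

$$G_\lambda(U)=\min_W\ G(W)+\|U-W\|_2^2/(2\lambda).$$

It is convex, and its gradient $D^0$ is $1/\lambda$-Lipschitz. At the minimizer $W$,

$$D^0(U)=(U-W)/\lambda\in\partial G(W)\subseteq[0,M]^n,$$

so $\|U-W\|_\infty\le\zeta$. The objective is strongly convex. The ellipsoid method therefore computes $G_\lambda$ and $D^0$ to any precision in polynomial time (Grötschel, Lovász, and Schrijver 1988, theorem 4.3.13).

By partial minimization, $G_\lambda$ is submodular. If $G$ has strong substitutes, so does $G_\lambda$, because $G_\lambda(U-s\mathbf 1)$ is the minimum of $G(W-s\mathbf 1)+\|U-W\|_2^2/(2\lambda)$. Hence, for $\delta>0$ and $j\ne i$,

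$$D^0_j(U+\delta e_i)\le D^0_j(U), \tag{B.1}$$

and under strong substitutes

$$D^0(U+\delta\mathbf 1)\ge D^0(U),\qquad \mathbf 1^\top D^0(U+\delta e_i)\ge\mathbf 1^\top D^0(U). \tag{B.2}$$

Suppose $U_i\le-2M/\zeta$, and put $U'=U\wedge0$. We have $G_\lambda(0)\le M$ and $G_\lambda\ge-G^*(0)\ge-M$. Convexity and (B.1) give

$$2M\ge G_\lambda(0)-G_\lambda(U')\ge|U_i|\,D_i^0(U')\ge|U_i|\,D_i^0(U).$$

Thus $D^0_i(U)\le\zeta$.

Now let $A=(n+1)I-\mathbf 1\mathbf 1^\top$, $\xi=\zeta/(12nR)$ and $\delta=\lambda\zeta/(3n)$. For $X\in\delta\mathbb Z^n$, let $D(X)$ be a deterministically computed rational approximation of $D^0(X)+\xi AX$, with error at most $\xi\delta/(2n)$ in each coordinate. Extend $D$ by the Lovász extension on this grid.

When $\|U\|_\infty\le R$, the interpolation, the term $\xi AX$ and the rounding each contribute at most $\zeta/3$ to $\|D(U)-D^0(U)\|_\infty$. This proves (a).

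The off-diagonal entries of $A$ are $-1$, and its row and column sums are $1$. So the term $\xi AX$ gives a slack of $\xi\delta$ in (B.1) and (B.2), which absorbs the rounding errors. These inequalities therefore hold for $D$ on the grid. The Jacobian of $D$ on each simplex is then a Z-matrix, dominant under strong substitutes. Its diagonal entries are at most $1/\lambda+(n+1)\xi\le2/\lambda$. Averaging these Jacobians along the segment from $U'$ to $U$ proves (b). □

**Proposition 2.** *Fix a menu, and consider a market on it with submodular welfare functions of magnitude at most $2^B$. There are $Z=2^{O(B)}$, $\epsilon'=2^{-O(B)}$ and an isotone map $T$ from $[-Z,Z]^n$ to itself, exactly computable in polynomial time, such that any $z$ with $\|T(z)-z\|_\infty\le\epsilon'$ yields a $2^{-B}$-equilibrium. If the menu is passive with exponent $p$ and both sides have strong substitutes, $T$ is $\ell_p$-nonexpansive.*

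*Proof.* Let $C\ge1$ be an integer bounding the sizes, their inverses, and the absolute slopes of all the functions $u,v$. Put

$$M=2^B,\qquad \zeta=2^{-B}/(4C^2),\qquad \lambda=\zeta/M,\qquad \eta=\lambda/(4C^2),\qquad\epsilon'=3\eta\zeta.$$

Choose an integer $Z\ge1$ such that $u(1-Z)$ and $v(Z-1)$ are at most $-2M/\zeta$ for every form. Let $R\geq 1$ bound $|u|$ and $|v|$ on $[-Z,Z]$. By definition 2, both can be taken to be $O(M/\zeta)$. With $D^G,D^H$ from lemma 3, define

$$E(z)=D^G(u(z))-\kappa^{-1}D^H(v(z)),\qquad T(z)=\Pi(z-\eta E(z)),$$

where $\Pi$ is the coordinatewise projection on $[-Z,Z]^n$.

The increment of $z-\eta E(z)$ between $z'$ and $z$ is $\frac12(P+P')(z-z')$, with $P,P'$ as in (A.2). These matrices are nonnegative by the choice of $\eta$. The projection $\Pi$ is isotone, and nonexpansive in every $\ell_p$. So $T$ is isotone, and lemma 2 gives the last claim.

Let $\|T(z)-z\|_\infty\le\epsilon'$. If $E_i(z)>3\zeta$, the projection must be active in coordinate $i$, so $z_i\le1-Z$. Lemma 3(a) then gives $E_i(z)\le2\zeta+C\zeta$. Similarly, $E_i(z)<-3\zeta$ forces $z_i\ge Z-1$, and then $E_i(z)\ge-\zeta-2C\zeta$.

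Hence $\|E(z)\|_\infty\le3C\zeta$. By lemma 3(a), the triple $(D^G(u(z)),u(z),v(z))$ is a $4C^2\zeta$-equilibrium, and $4C^2\zeta=2^{-B}$. □

**Corollary 2.** *For any fixed menu and submodular welfare functions, finding a $2^{-B}$-equilibrium reduces to one instance of TARSKI with $d=n$ and $\log N=O(B)$.*

*Proof.* Restrict $T$ to a uniform grid of mesh at most $\epsilon'$, and round its values down to the grid. The resulting map is isotone, and its fixed points satisfy $\|T(z)-z\|_\infty\le\epsilon'$. □

## Appendix C. From fixed points to markets

In the market below, one agent evaluates $\Phi$. Under the law of aggregate demand, its response has to be much smaller than the change that causes it. Amplifiers restore the scale and feed the response back.

**Proposition 3.** *Let $\Phi$ be an isotone map from $\{0,\dots,N\}^d$ to itself, with $N\ge2$. Take a chain with $K\ge16d^2N^2$ and $\sigma\le1/(16N)$. Let the integer $\Lambda$ bound $\ell$, all $\kappa_l^{\pm1}$ and $c_l^{\pm1}$, and all products of consecutive $\sigma_l$. Then there are $B=O(\log\Lambda)$ and a market with $d\ell$ contracts, using the forms of the chain, such that:*

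(a) *$G$ and $H$ are polyhedral, have strong substitutes and have magnitude at most $2^B$. A value and a subgradient of either can be computed exactly in polynomial time from $2d+1$ values of $\Phi$.*

(b) *From any $2^{-B}$-equilibrium one can read grid points $a\le b$ with $\Phi(a)\le a$ and $\Phi(b)\ge b$.*

*The constant in $O(\log\Lambda)$ depends only on $\rho$ and the base points.*

*Proof.* **Step 1: encoding $\Phi$.** Extend $\Phi$ to $\mathbb Z^d$ by first projecting on the grid. Let

$$\psi(s)=\tfrac12\sum_{k=-N}^N|s-k|.$$

This function has slope $k+\frac12$ on $(k,k+1)$ for $|k|\le N$, and its slopes never exceed $N+\frac12$ in absolute value. Its centered second difference is $1$ at the integers of $[-N,N]$ and $0$ at the other integers. For $(x,t)\in\mathbb Z^d\times\mathbb Z^d$, put

$$g(x,t)=K\sum_i\psi(x_i)+dN\sum_{i<k}\psi(x_i-x_k)+g_0(x,t),\qquad g_0(x,t)=-\sum_j\min\big(Nt_j,\Phi_j(x)\big).$$

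We claim that $g$ is $L^\natural$-convex on $\mathbb Z^{2d}$. This means that its forward difference in each coordinate is nonincreasing in every other coordinate, and does not decrease when $\mathbf 1$ is added to $(x,t)$.

The difference in $t_j$ equals $-N$ if $t_j<0$, equals $-\Phi_j(x)$ if $t_j=0$, and equals $0$ if $t_j>0$. It has both properties, because $\Phi_j$ is isotone and takes values in $[0,N]$.

The difference of $g_0$ in $x_i$ lies in $[-dN,0]$, and vanishes unless $0\le x_i<N$. So the mixed difference of $g_0$ in $x_i$ and $x_k$ is at most $dN$, and vanishes unless both lie in $[0,N)$. In that range the term $dN\psi(x_i-x_k)$ contributes $-dN$. Elsewhere its contribution is nonpositive.

Finally, adding $\mathbf 1$ lowers the difference of $g_0$ in $x_i$ by at most $dN$, and only if $0\le x_i+1<N$. In that range the term $K\psi(x_i)$ contributes $K\ge dN$. Elsewhere its contribution is nonnegative, and the terms $\psi(x_i-x_k)$ are unchanged. This proves the claim.

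The Lovász extension of an $L^\natural$-convex function on the integer lattice is convex and $L^\natural$-convex (Murota 2003, sections 7.7–7.8). So $\hat g$ has these properties. It has finitely many gradients, and is therefore polyhedral. The partial derivative in $x_j$ of $\hat g-K\sum_i\psi(x_i)$ is bounded in absolute value by

$$dN(d-1)(N+\tfrac12)+dN\le2d^2N^2\le K/8. \tag{C.1}$$

Let $\Omega=(N+4)\Lambda$. Then $\bar g(x,t)=\hat g(x,t)+\Omega\sum_j(x_j+t_j)$ is nondecreasing. Writing $X=(x,t)$, put

$$F(X)=\bar g\big(X\vee(-\mathbf 1)\big).$$

The function $F$ is convex, polyhedral, nondecreasing and bounded below, so it is a welfare function. It has strong substitutes by partial minimization, since

$$F(X-s\mathbf 1)=\min\{\bar g(W-s\mathbf 1):\ W\ge X,\ W\ge(s-1)\mathbf 1\}.$$

It is also the Lovász extension of its restriction to $\mathbb Z^{2d}$. So $2d+1$ values of $\Phi$ give a value and a subgradient of $F$.

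Write a subgradient of $F$ at $(x,t)$ as $(\Omega\mathbf 1+Kq,\ \Omega\mathbf 1-r)$. Each component lies between the corresponding one-sided partial derivatives. In a coordinate above $-1$, these are the derivatives of $\bar g$ at $X\vee(-\mathbf 1)$. In every coordinate, the right derivative is at most that of $\bar g$ there. With (C.1), we obtain

$$r_j\ge0,\qquad\text{and}\qquad r_j\le N\ \text{ if }t_j>-1; \tag{C.2}$$

$$q_j\ge\min(\lceil x_j\rceil,N+1)-\tfrac58\ \text{ if }x_j\ge0,\qquad q_j\le\max(\lfloor x_j\rfloor,-1)+\tfrac58\ \text{ if }x_j\le N. \tag{C.3}$$

For $t_j\in[0,1]$, the only term of $\hat g$ that involves $t_j$ is $-\int_{1-t_j}^1\Phi_j(\lfloor x+\omega\mathbf 1\rfloor)\,d\omega$. Hence, if $x\in[0,N]^d$ and $t\in(\frac14,\frac34)^d$,

$$\Phi(\lfloor x+\tfrac14\mathbf 1\rfloor)\le r\le\Phi(\lceil x-\tfrac14\mathbf 1\rceil). \tag{C.4}$$

**Step 2: the market.** Take $d$ copies of the chain. Contract $(j,l)$ is attached to piece $l$ of copy $j$, with utilities measured from the base point. Let $U_{\cdot l}=(U_{jl})_j$ and $\delta=\rho/(2\Lambda N)$. Define

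$$G(U)=\delta F\big(U_{\cdot\ell}/\delta,\ \tfrac12\mathbf 1+U_{\cdot1}/\delta\big)+\sum_j\ \sum_{l<\ell,\ l\text{ even}}2\Omega\max(U_{jl},U_{j,l+1},-1),$$

$$H(V)=\sum_j\ \sum_{l\text{ odd}}(\kappa_l+\kappa_{l+1})\,\Omega\max(V_{jl},V_{j,l+1},-1).$$

Each maximum describes a population, which we call a *link*, choosing between two consecutive contracts and an outside option. Every contract appears in exactly one term of $G$ and one term of $H$.

The magnitudes are $\Lambda^{O(1)}$. Choose $B=O(\log\Lambda)$ so that $2^B$ bounds them and $\epsilon=2^{-B}\le\delta/(32\Lambda^4)$. Then (a) holds.

**Step 3: one link.** Let $(\mu,U,V)$ be an $\epsilon$-equilibrium. Fix points of the graphs of $\partial G$ and $\partial H$ within $\epsilon$ of it, which we call the *exact points*. We work in one copy $j$ and drop that index. Put

$$s_l=(-1)^l(\mu_l-\Omega)/c_l,\qquad \epsilon_1=2\Lambda^2\epsilon.$$

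We claim that, for $l<\ell$,

$$y_{l+1}\ge-\tfrac12,\ \ s_{l+1}\ge-2\quad\Longrightarrow\quad s_l\ge s_{l+1}-\epsilon_1,\ \ w_l\ge y_{l+1}-\epsilon_1; \tag{C.5}$$

$$y_{l+1}\le\tfrac12,\ \ s_{l+1}\le N+2\quad\Longrightarrow\quad s_l\le s_{l+1}+\epsilon_1,\ \ w_l\le y_{l+1}+\epsilon_1. \tag{C.6}$$

At an exact point, a link demands at most its mass. It demands its whole mass if one of its two utilities exceeds $-1$. At $\mu$, the matched mass of the link minus its total mass is

$$c_l(s_l-s_{l+1})\quad(l\text{ even}),\qquad\quad \kappa_lc_l(s_{l+1}-s_l)\quad(l\text{ odd}).$$

This quantity is therefore at most $2\epsilon$. It is at least $-2\epsilon$ when the link's utility from contract $l+1$ is at least $-\frac12$. That utility is $y_{l+1}$ for even $l$, and $-y_{l+1}$ for odd $l$. The two inequalities on $s_l$ follow.

In (C.5), both $s_l$ and $s_{l+1}$ are now at least $-3$. So the even-numbered contract of the link has mass at least $\Omega-3\Lambda\ge\Lambda$, and is demanded at the exact point. Its utility is then at least that of the other contract minus $2\epsilon$. For either parity of $l$, this reads $w_l\ge y_{l+1}-2\epsilon$.

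In (C.6), the odd-numbered contract has mass at least $\Omega-(N+3)\Lambda=\Lambda$. The same reasoning gives $w_l\le y_{l+1}+2\epsilon$. This proves the claim.

**Step 4: one chain.** Let $(x,t)$ be the argument of $F$ at the exact point, and let $(q,r)$ describe its subgradient as in step 1. In copy $j$, each of

$$|w_\ell-\delta x_j|,\qquad|y_1-\delta(t_j-\tfrac12)|,\qquad|s_\ell-q_j|,\qquad|s_1-r_j|$$

is at most $\epsilon$.

Define $\omega_\ell=\delta N+\epsilon_1$ and $\omega_l=\sigma_{l+1}\omega_{l+1}+\epsilon_1$ for $l<\ell$. Since $\ell\Lambda\epsilon_1\le\delta/16$, all the numbers $\omega_l$ and $\sigma_l\omega_l$ are at most $\Lambda\delta N+\delta/16\le\rho\le\frac12$. Moreover,

$$\sigma_1\omega_1\le\sigma\delta N+\delta/16\le\delta/8.$$

Suppose $x_j\ge0$. Then $w_\ell\ge-\omega_\ell$, and $s_\ell\ge-1$ by (C.3). Applying (A.1) and (C.5) alternately, for $l=\ell,\dots,1$, gives

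$$w_l\ge-\omega_l,\qquad y_l\ge-\sigma_l\omega_l,\qquad s_l\ge s_\ell-(\ell-l)\epsilon_1\ge-2.$$

At $l=1$ we obtain

$$t_j>\tfrac14,\qquad q_j\le r_j+\tfrac18. \tag{C.7}$$

By (C.2), $q_j\le N+\frac18$. Then (C.3) forces $x_j\le N$.

Suppose now $x_j\le N$. Then $w_\ell\le\omega_\ell$ and $s_\ell\le N+1$. The same induction with (C.6) gives

$$t_j<\tfrac34,\qquad q_j\ge r_j-\tfrac18. \tag{C.8}$$

By (C.2), $q_j\ge-\frac18$. Then (C.3) forces $x_j\ge0$.

At least one of the two suppositions holds, and each implies the other. So $x\in[0,N]^d$, and (C.7) and (C.8) hold for every $j$. Combining them with (C.3),

$$\lceil x\rceil-\tfrac34\mathbf 1\le r\le\lfloor x\rfloor+\tfrac34\mathbf 1. \tag{C.9}$$

**Step 5: reading the answer.** The known vector $\tilde x=U_{\cdot\ell}/\delta$ is within $\frac18$ of $x$. Put $a=\lfloor\tilde x+\frac18\mathbf 1\rfloor$ and $b=\lceil\tilde x-\frac18\mathbf 1\rceil$. Then $a\le b$, and

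$$\lfloor x\rfloor\le a\le\lfloor x+\tfrac14\mathbf 1\rfloor,\qquad\lceil x-\tfrac14\mathbf 1\rceil\le b\le\lceil x\rceil.$$

In particular, both are grid points. By (C.4) and (C.9),

$$\Phi(a)\le r\le a+\tfrac34\mathbf 1,\qquad\Phi(b)\ge r\ge b-\tfrac34\mathbf 1.$$

Since $\Phi$ is integer-valued, (b) follows. □

**Corollary 3.** *A fixed point of $\Phi$ can be found by solving at most $1+d\log_2(N+1)$ markets of proposition 3.*

*Proof.* This is the halving argument of Etessami et al. (2020). Maintain a box $[a_0,b_0]$ that $\Phi$ maps into itself, starting with the whole grid. Apply proposition 3 to the map that projects on this box and then applies $\Phi$. Its values lie in the box, so the resulting points satisfy $a_0\le a\le b\le b_0$, with $\Phi(a)\le a$ and $\Phi(b)\ge b$.

If $a=b$, this point is fixed. Otherwise the boxes $[a_0,a]$ and $[b,b_0]$ are disjoint, and $\Phi$ maps each into itself. Continue with the one that has fewer points. □

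## Appendix D. Proofs of the theorems

*Proof of theorem 1.* If the menu is passive, corollary 1 gives (2). Proposition 2 and (F1) give (3).

Suppose it is not passive. By lemma 1 it has an amplifier, so (2) fails by proposition 1. Repeating the amplifier $O(\log(dN))$ times gives a chain as in proposition 3, with $\ell=O(\log(dN))$ and $\Lambda=(dN)^{O(1)}$. Corollary 3 then reduces TARSKI to MATCH$(\mathcal T)$, and corollary 2 is the converse reduction.

A polynomial algorithm for MATCH$(\mathcal T)$ would thus solve TARSKI with $(d\log N)^{O(1)}$ queries. This contradicts (F2) for large fixed $d$, so (3) fails. □

The other two proofs use a change of units. Given a market with sizes $\kappa_i\ge1$, put $W=\kappa V$ and $\tilde H(W)=H(W/\kappa)$. Then $\tilde H$ is a submodular welfare function, and $\partial\tilde H(W)=\kappa^{-1}\partial H(V)$. We obtain a market with all sizes equal to $1$, whose frontiers are stretched by $\kappa_i$ in the second coordinate. An $(\epsilon/\max_i\kappa_i)$-equilibrium of the new market gives an $\epsilon$-equilibrium of the original one.

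*Proof of theorem 2.* Corollary 2 gives the reduction to TARSKI, and with (F3) it gives (1).

For the converse, take a chain of length $2$. Its first piece is the ray $U=0$, $V\le0$ of an NTU form of size $16d^2N^2$. Its second piece is the ray $V=0$, $U\le0$ of an NTU form of size $1$. Then $K=16d^2N^2$ and $\sigma=0$. We may take $\Lambda=K$, base points $(0,-1)$ and $(-1,0)$, and $\rho=\frac12$.

The change of units preserves the NTU frontier. Proposition 3 therefore gives instances of (1.1) with $n=2d$ and $B=O(\log(dN))$, and corollary 3 gives the reduction from TARSKI. For fixed $d$, this reduction solves $O(\log N)$ markets, and spends $O(1)$ queries to $\Phi$ on each query to a market. Now (F2) gives (2). □

*Proof of theorem 3.* Suppose two pieces have different rates. For each form, add a form of size $2$ whose frontier is obtained by halving $V$. The enlarged menu is not passive with $p=1$, since it has two sizes. It is not passive with $p>1$, since two pieces of size $1$ have different rates.

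By theorem 1, TARSKI reduces to MATCH on the enlarged menu. The change of units turns its markets into markets on the original menu with submodular welfare functions. Corollary 2 is the converse reduction.

Otherwise the frontiers are lines with a common rate $\theta$. In the notation of proposition 2, consider the convex function

$$f(z)=G_\lambda(z)+\theta^{-1}H_\lambda(v(z)).$$

Its gradient is $1/\eta$-Lipschitz, and is within $2\zeta$ of $E$ on $[-Z,Z]^n$. The ellipsoid method finds, in polynomial time, a point $z$ of this cube that minimizes $f$ to within $\eta\zeta^2/2$.

The projected gradient step $z'=\Pi(z-\eta\nabla f(z))$ lowers $f$ by at least $\|z'-z\|_2^2/(2\eta)$. Hence $\|z'-z\|_2\le\eta\zeta$, and so $\|T(z)-z\|_\infty\le3\eta\zeta=\epsilon'$. Proposition 2 now gives a $2^{-B}$-equilibrium. □
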